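\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}{\boldsymbol}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EXP}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}

\title{Short Proofs of the Error Bounds for Clustering\\ from Noisy Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering clusters of items from noisy answers to binary questions, when some items are harder than others. Ariu, Ok, Proutiere and Yun established a problem-specific lower bound on the probability of misclassifying each item under uniform sampling. We give a short proof of this theorem, with the same exponent. It consists of a majority argument and one application of Jensen's inequality, and it needs no variance or concentration estimate for the log-likelihood ratio. We also treat their two other theorems. The same argument gives the lower bound for adaptive sampling, under two conventions that the original proof uses implicitly and without which the statement is false. For their K-means algorithm, a shorter analysis improves the constant in the exponent from $1/200$ to $1/32$ and allows larger budgets.
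\end{abstract}

\section{Introduction}

Crowdsourcing platforms label large collections of items by putting simple yes-or-no questions to their users. The answers are unreliable, and more so for some items than for others: a blurred photograph draws nearly random replies whatever is asked about it. One would like to know how fast the probability of mislabeling a given item can decrease as answers accumulate.

Ariu, Ok, Proutiere and Yun \cite{aopy} answered this question in a model related to those of \cite{ds,ko}. Their main result, Theorem~1 of \cite{aopy}, is a lower bound on the error rate of each individual item. It is accompanied by a lower bound for adaptive algorithms and by a guarantee for a K-means algorithm. This paper gives simpler proofs of these results and keeps their numbering. We first recall the model.

\subsection{Problem setting and feedback model}

A set $\set{I}$ of $n$ items is divided into $K\ge2$ hidden nonempty clusters $\set{I}_1,\dots,\set{I}_K$, and $\sigma(i)$ is the index of the cluster containing $i$. Each of $T$ successive users is shown $w$ items and one of $L$ questions, and answers $\pm1$ for each item shown. Write $\bar x=1-x$ and $[A]=\{1,\dots,A\}$. Independently of earlier answers and of the other items shown, the answer to question $\ell$ on item $i$ is $+1$ with probability
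\[
q_{i\ell}=h_i\,p_{\sigma(i)\ell}+\bar h_i\,\bar p_{\sigma(i)\ell}.
\]
The matrix $\vec p\in[0,1]^{K\times L}$ and the hardness parameters $h_i\in[1/2,1]$ are unknown. With $\vec r_k=(2p_{k\ell}-1)_{\ell\in[L]}$, the vector of mean answers on item $i$ is
\begin{equation}\label{eq:mean}
2\vec q_i-1=(2h_i-1)\,\vec r_{\sigma(i)}.
\end{equation}
Let $Y_{i\ell}$ be the number of times question $\ell$ is asked on item $i$. The selection strategy is \emph{uniform} if it is fixed in advance and $Y_{i\ell}=(1+o(1))\frac{Tw}{nL}$ for all $i,\ell$. It is \emph{adaptive} if it may depend on past answers.

\medskip\noindent
{\bf Assumptions.} Let $\|\cdot\|$ be the $\ell_\infty$-norm. As in \cite{aopy}, a model $\set{M}=(\sigma,\vec p,\vec h)$ belongs to the class $\Omega$ if
\begin{itemize}
\item[(A1)] $h_*:=\min_i(2h_i-1)>0$ and $\rho_*:=\min_{k\ne k'}\min_{c\ge0}\|c\,\vec r_{k'}-\vec r_k\|>0$;
\item[(A2)] all $p_{k\ell}$ lie in $[\eta,1-\eta]$ for some $\eta>0$.
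\end{itemize}
Limits are taken as $T\to\infty$ with $T=\omega(n)$. The quantities $K,L,w,\vec p$ are fixed, while $n,\sigma,\vec h$ may vary with $T$, with $h_*$ bounded away from zero.

\medskip\noindent
{\bf Error rates.} An algorithm outputs a partition $\set{S}_1,\dots,\set{S}_K$ of $\set{I}$. The misclassified items form the set $\set{E}=\bigcup_k(\set{I}_k\setminus\set{S}_{\gamma(k)})$, where the permutation $\gamma$ minimizes the size of this set, with ties broken in any way. Put
\[
\varepsilon_i=\Pr[i\in\set{E}],\qquad \varepsilon=\frac1n\sum_i\varepsilon_i .
\]
The algorithm is \emph{uniformly good} if $\varepsilon_i=o(1)$ for every model in $\Omega$ and every item $i$. The item, like the set of items, may vary with $T$, so this means $\max_i\varepsilon_i=o(1)$. Appendix~\ref{app:examples} explains why the definition must be read this way.

We identify $\gamma$ through the following \emph{majority rule}:
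\begin{quote}
If a permutation $\zeta$ satisfies $|\set{I}_k\setminus\set{S}_{\zeta(k)}|\le|\set{I}_k|/2$ for all $k$, with equality for at most one $k$, then $\gamma=\zeta$.
\end{quote}
Indeed, any other permutation differs from $\zeta$ at two or more indices $k$, and at each of them it misclassifies at least half of $\set{I}_k$.

\subsection{Main contributions}

{\bf Fundamental limits.} {\it (Uniform selection)} The proof of Theorem~\ref{thm:uniform} in \cite{aopy} moves one item to another cluster and studies the distribution of the log-likelihood ratio. It splits at a threshold, applies Chebyshev's inequality, and relies on a variance bound obtained by expanding the square of the ratio into diagonal and cross terms. We use the same perturbation but remove all three steps. Only the mean of the ratio is needed, and one line relates it to the error rate.

The original argument treats $\gamma$ as fixed. Under that convention, our proof is just Lemma~\ref{lem:change} and a substitution. We add one paragraph to account for the dependence of $\gamma$ on the data and on the model.

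\medskip
{\it (Adaptive selection)} Since no variance is involved, random sample sizes cause no difficulty, and Theorem~\ref{thm:adaptive} follows in a few lines. Its statement in \cite{aopy} needs two corrections, described in Section~\ref{sec:adaptive}.

\medskip\noindent
{\bf Algorithms.} For the K-means algorithm, \cite{aopy} proves
$\varepsilon_i\le\exp\big(-C(2h_i-1)^2\rho_*^2\frac{Tw}{Ln}(1+o(1))\big)$
with $C=1/200$ when $T=o(n^2)$. We obtain $C=1/32$ when $T=o(n^3)$ (Theorem~\ref{thm:upper}). A triangle inequality replaces the expansion used there to control normalized vectors, and a union bound replaces the Chernoff computation for the number of outliers.

Beyond the inequalities of Markov, Jensen, Pinsker and Hoeffding, no outside result is used.

\section{Related work}

The model, the three statements, the two perturbations and the algorithm all come from \cite{aopy}, and we know of no other proof of these theorems. Change-of-measure lower bounds go back to Lai and Robbins \cite{lr}. Arguments through the mean and variance of the log-likelihood ratio also appear for block models \cite{yp,spy}, and a per-item bound for block MDPs is given in \cite{jlpy}. The variance argument has two merits that ours lacks: it tolerates a constant error probability under the perturbed model, and it gives a remainder of order $\sqrt{T/n}$. Neither is part of the theorems considered here.

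Lemma~\ref{lem:change} is not new. It follows from the bandit inequalities of Kaufmann, Capp\'e and Garivier \cite{kcg} and of Garivier, M\'enard and Stoltz \cite[(6) and (11)]{gms}. The latter authors used it to shorten the proof of the Lai--Robbins bound, and we carry their idea over to the per-item clustering error. The direct proof we give is the usual one for the entropy inequality \cite[Appendix~1]{kl}. In clustering, Lee, Jedra, Proutiere and Yun \cite{ljpy} apply the data-processing inequality to a large family of alternatives to bound the total number of errors. Difficulties caused by the optimal permutation have been handled in other ways for block models \cite{xjl,adl}.

Our analysis of the algorithm keeps the outline of \cite{aopy}: concentration, accuracy of the centroids, and assignment. The norm inequality \eqref{eq:ms} is classical and is usually credited to Massera and Sch\"affer \cite{ms}.

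\section{Information-theoretical limits}

\subsection{Uniform selection strategy}

Let $\KL(a,b)=a\log\frac ab+\bar a\log\frac{\bar a}{\bar b}$, and define the divergence
\[
\set{D}^U_{\set{M}}(i)=\min_{k'\ne\sigma(i)}\ \min_{h'\in[(h_*+1)/2,\,1]}\ \frac1L\sum_\ell\KL(h'p_{k'\ell}+\bar h'\bar p_{k'\ell},\,q_{i\ell}).
\]

\begin{theorem}\label{thm:uniform}
Consider a uniformly good algorithm with uniform selection, a model $\set{M}\in\Omega$, and an item $i$ that is not alone in its cluster. Under $T=\omega(n)$,
\[
\liminf_{T\to\infty}\frac{\frac{Tw}{n}\set{D}^U_{\set{M}}(i)}{\log(1/\varepsilon_i)}\ge1 .
\]
\end{theorem}

The proviso on $i$ is implicit in \cite{aopy}, where clusters are large. It only excludes a degenerate case: if $n=K$, an algorithm that outputs singletons never errs.

Note that the divergence is bounded away from zero. Pinsker's inequality $\KL(a,b)\ge2(a-b)^2$, together with \eqref{eq:mean} and (A1), gives
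\begin{equation}\label{eq:positive}
\set{D}^U_{\set{M}}(i)\ge\frac{(2h_i-1)^2\rho_*^2}{2L}\ge\frac{h_*^2\rho_*^2}{2L}.
\end{equation}

The proof uses the following lemma, valid for any selection strategy. As before, $\Pr$ and $\EXP$ refer to $\set{M}$.

\begin{lemma}\label{lem:change}
Let $\set{N}\in\Omega$ be a model on the same items, with answer probabilities $q'_{j\ell}$. For every event $A$ with $\Pr_{\set{N}}[A]>0$,
\[
\Pr_{\set{N}}[A]\,\log\frac1{\Pr[A]}\le\sum_{j,\ell}\EXP_{\set{N}}[Y_{j\ell}]\,\KL(q'_{j\ell},q_{j\ell})+\log2 .
\]
\end{lemma}

\begin{proof}
By (A2) the two laws have the same null sets, so $a:=\Pr[A]>0$. The algorithm is the same under both models, so $\set{L}=\log(d\Pr_{\set{N}}/d\Pr)$ is the sum of the log-likelihood ratios of the individual answers. Under $\set{N}$, an answer to question $\ell$ on item $j$ contributes a term of conditional mean $\KL(q'_{j\ell},q_{j\ell})$. Hence $\EXP_{\set{N}}[\set{L}]$ is the sum in the statement. By Jensen's inequality,
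\[
\Pr_{\set{N}}[A]\log\frac1a-\EXP_{\set{N}}[\set{L}]
=\EXP_{\set{N}}\big[\log\big(a^{-\mathbf 1_A}e^{-\set{L}}\big)\big]
\le\log\EXP\big[a^{-\mathbf 1_A}\big]=\log(2-a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $(k',h')$ attain the minimum in $\set{D}^U_{\set{M}}(i)$. Form $\set{N}\in\Omega$ by moving $i$ to cluster $k'$ and giving it hardness $h'$.\footnote{In \cite{aopy}, (A1) also asks that $h_*<1$. If this is imposed and $h'=1$, use $h'=1-1/T$ instead. By \eqref{eq:positive}, the divergence changes by a factor $1+o(1)$.} Let $\gamma'$ and $\set{E}'$ be the optimal permutation and the misclassified set relative to the clusters of $\set{N}$. The symbols $\set{I}_k,\gamma,\set{E}$ still refer to $\set{M}$. By uniform goodness, $\delta:=\max_j\Pr_{\set{N}}[j\in\set{E}']=o(1)$.

\medskip\noindent
{\it Step 1. Success for $\set{N}$ is an error for $\set{M}$.} Let $e_k=|\set{E}'\cap\set{I}_k|$, so that $\EXP_{\set{N}}[e_k]\le\delta|\set{I}_k|$. By Markov's inequality, with $\Pr_{\set{N}}$-probability at least $\kappa:=1-(4K+1)\delta$,
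\[
i\notin\set{E}'\qquad\text{and}\qquad e_k<|\set{I}_k|/4\quad\text{for all }k .
\]
On this event, $|\set{I}_k\setminus\set{S}_{\gamma'(k)}|$ equals $e_k$ for $k\ne\sigma(i)$, and is at most $e_k+1\le\max(1,2e_k)\le|\set{I}_k|/2$ for $k=\sigma(i)$. The majority rule gives $\gamma=\gamma'$. Thus $i\in\set{S}_{\gamma(k')}$ with $k'\ne\sigma(i)$, and so $i\in\set{E}$. Therefore $\Pr_{\set{N}}[i\in\set{E}]\ge\kappa$.

\medskip\noindent
{\it Step 2. Change of measure.} The two models differ only at item $i$, so Lemma~\ref{lem:change} with $A=\{i\in\set{E}\}$ gives
\[
\kappa\log\frac1{\varepsilon_i}\le(1+o(1))\frac{Tw}{n}\set{D}^U_{\set{M}}(i)+\log2 .
\]
Since $\kappa\to1$, and $\frac{Tw}{n}\set{D}^U_{\set{M}}(i)\to\infty$ by \eqref{eq:positive}, the theorem follows.
\end{proof}

\subsection{Adaptive selection strategy}\label{sec:adaptive}

Let $\set{Y}(n)=\{\vec y\in[0,\infty)^{n\times L}:\sum_{i,\ell}y_{i\ell}=n\}$, and define
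\begin{align*}
\set{D}^A_{\set{M}}(i,\vec y)&=\min_{j:\,\sigma(j)\ne\sigma(i)}\sum_\ell\big(y_{j\ell}\KL(q_{j\ell},q_{i\ell})+y_{i\ell}\KL(q_{i\ell},q_{j\ell})\big),\\
\widetilde{\set{D}}^A_{\set{M}}&=\max_{\vec y\in\set{Y}(n)}-\frac n{Tw}\log\Big(\frac1n\sum_i\exp\Big(-\frac{Tw}n\set{D}^A_{\set{M}}(i,\vec y)\Big)\Big).
\end{align*}
Call an algorithm \emph{symmetric} if exchanging the clusters and hardnesses of two items $i,j$ exchanges $\EXP[Y_{i\ell}]$ and $\EXP[Y_{j\ell}]$ for every $\ell$. Any algorithm that starts by renaming the items uniformly at random is symmetric.

\begin{theorem}\label{thm:adaptive}
Consider a symmetric, uniformly good algorithm with adaptive selection, and a model $\set{M}\in\Omega$ whose clusters have at least three items each. Under $T=\omega(n)$,
\[
\liminf_{T\to\infty}\frac{\frac{Tw}{n}\widetilde{\set{D}}^A_{\set{M}}}{\log(1/\varepsilon)}\ge1 .
\]
\end{theorem}

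Apart from excluding tiny clusters, this differs from the printed statement of \cite{aopy} in two ways. That statement does not mention symmetry, and it restricts the entries of $\vec y$ to $[0,1]$. Its proof, however, exchanges the expected counts of two swapped items, and takes for $\vec y$ the allocation of the algorithm, whose entries can exceed $1$. Appendix~\ref{app:examples} shows that the theorem is false if either correction is omitted.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Put $y_{j\ell}=\frac n{Tw}\EXP[Y_{j\ell}]$, so that $\vec y\in\set{Y}(n)$. For $\sigma(i)\ne\sigma(j)$, let $\set{N}_{ij}$ be the model with $i$ and $j$ exchanged. Let $\delta$ be the largest error rate of any item in any of these models. Uniform goodness, applied to the worst pair for each $T$, gives $\delta=o(1)$. Define $\kappa$ as before, and take $T$ large enough that $\kappa>0$.

Step~1 above, with $k'=\sigma(j)$, shows that $\Pr_{\set{N}_{ij}}[i\in\set{E}]\ge\kappa$. The only change is that the bound $e_k+1$ is now needed for both $k=\sigma(i)$ and $k=\sigma(j)$, and it is strictly below $|\set{I}_k|/2$ because $|\set{I}_k|\ge3$. Apply Lemma~\ref{lem:change}, use symmetry, and minimize over $j$ to get
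\[
\kappa\log\frac1{\varepsilon_i}\le\frac{Tw}n\set{D}^A_{\set{M}}(i,\vec y)+\log2\qquad\text{for all }i.
\]
Since $x\mapsto x^\kappa$ is concave,
\[
\varepsilon^\kappa\ge\frac1n\sum_i\varepsilon_i^\kappa\ge\frac12\exp\Big(-\frac{Tw}n\widetilde{\set{D}}^A_{\set{M}}\Big).
\]
The allocation with all entries $1/L$ shows that $\widetilde{\set{D}}^A_{\set{M}}\ge\min_i\set{D}^U_{\set{M}}(i)$. We conclude by taking logarithms and using \eqref{eq:positive}.
\end{proof}

\section{Algorithms}

We now analyze Algorithm~1 of \cite{aopy}, which uses uniform selection. With $\tau=\lfloor Tw/(nL)\rfloor$ and $\theta=(n/T)^{1/4}$, it runs as follows.
\begin{enumerate}
\item Ask each question $\tau$ times on each item $j$. Let $\vec x_j\in[-1,1]^L$ be the vector of average answers, and put $\hat{\vec r}^j=\vec x_j/\|\vec x_j\|$ (zero if $\vec x_j=0$).
\item For each item $v$, let $T_v=\{j:\|\hat{\vec r}^j-\hat{\vec r}^v\|\le\theta\}$. For $t=1,\dots,K$, let $\set{R}_t$ be a largest set of the form $T_v\setminus(\set{R}_1\cup\dots\cup\set{R}_{t-1})$, and let $\vec\xi_t$ be the average of $\hat{\vec r}^j$ over $j\in\set{R}_t$.
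\item Put each item $j$ in the set $\set{S}_t$ for which $\|\hat{\vec r}^j-\vec\xi_t\|$ is smallest.
\end{enumerate}
Ties and empty sets may be handled arbitrarily. In a variant also allowed in \cite{aopy}, the items of $\set{R}_t$ stay in $\set{S}_t$ and only the others are assigned in the last step. The theorem covers both versions.

\begin{theorem}\label{thm:upper}
Let $\set{M}\in\Omega$ have $|\set{I}_k|\ge\alpha n$ for all $k$, where $\alpha>0$ is a constant. If $T=\omega(n)$ and $T=o(n^3)$, then for every item $i$,
\[
\varepsilon_i\le\exp\Big(-\frac{(2h_i-1)^2\rho_*^2}{32}\,\frac{Tw}{Ln}\,(1+o(1))\Big).
\]
\end{theorem}

The condition on cluster sizes enters \cite{aopy} at the start of the proof of its Theorem~3, in the form $|\set{I}_k|=\alpha_kn$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $T$ large enough that $6\theta<\rho_*$. By (A1), we have $\rho_*\le\|\vec r_k\|\le1$, and the unit vectors $\vec u_k=\vec r_k/\|\vec r_k\|$ satisfy
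\begin{equation}\label{eq:sep}
\|\vec u_k-\vec u_{k'}\|\ge\rho_*/\|\vec r_k\|>6\theta\qquad(k\ne k').
\end{equation}

\noindent
{\it Step 1. Concentration.} For $\vec z\ne0$, the triangle inequality through the point $\vec x/\|\vec z\|$ gives
\begin{equation}\label{eq:ms}
\Big\|\frac{\vec x}{\|\vec x\|}-\frac{\vec z}{\|\vec z\|}\Big\|\le\frac{2\|\vec x-\vec z\|}{\|\vec z\|}.
\end{equation}
By Hoeffding's inequality \cite{h}, an average of $\tau$ independent $\pm1$ variables deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-\tau s^2/2}$. Take $\vec x=\vec x_j$ and $\vec z=\EXP[\vec x_j]=(2h_j-1)\vec r_k$ in \eqref{eq:ms}, where $j\in\set{I}_k$. Then for $s>0$,
\begin{equation}\label{eq:conc}
\Pr\big[\|\hat{\vec r}^j-\vec u_k\|\ge s\big]\le2L\exp\big(-\tau(2h_j-1)^2\|\vec r_k\|^2s^2/8\big).
\end{equation}
Let $\set{B}=\{j:\|\hat{\vec r}^j-\vec u_{\sigma(j)}\|>\theta/2\}$ be the set of outliers. Items fall in $\set{B}$ independently, each with probability at most $\beta:=2L\exp(-\tau\theta^2h_*^2\rho_*^2/32)$. A union bound over subsets of $\set{I}$ gives
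\[
\Pr\big[|\set{B}|\ge\alpha n/2\big]\le2^n\beta^{\alpha n/2}.
\]
In Steps 2 and 3 we assume that $|\set{B}|<\alpha n/2$. Each \emph{core} $\set{C}_k=\set{I}_k\setminus\set{B}$ is then larger than $\set{B}$.

\medskip\noindent
{\it Step 2. The centroids.} Identify each item $j$ with the point $\hat{\vec r}^j$. A set $\set{R}_t$ has diameter at most $2\theta$. If it meets $\set{C}_k$, it therefore lies within $5\theta/2$ of $\vec u_k$, and by \eqref{eq:sep} it meets no other core. In particular, some core is still untouched at the start of every round $t\le K$. Any untouched core $\set{C}$ is contained in $T_v$ for $v\in\set{C}$, so
\[
|\set{R}_t|\ge|\set{C}|>|\set{B}| .
\]
Hence every $\set{R}_t$ meets exactly one core. The first set to meet $\set{C}_k$ takes at least $|\set{C}_k|$ items of $\set{C}_k\cup\set{B}$ and leaves at most $|\set{B}|$, too few for a later set to meet $\set{C}_k$. After renumbering, $\set{R}_k$ thus meets $\set{C}_k$ for every $k$. The points of $\set{R}_k$, and so also their average $\vec\xi_k$, lie within $5\theta/2$ of $\vec u_k$.

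\medskip\noindent
{\it Step 3. The assignment.} Put $s_k=(\rho_*-5\theta)/(2\|\vec r_k\|)$. Then $s_k>\theta/2$, and \eqref{eq:sep} gives $\|\vec u_k-\vec u_{k'}\|\ge2s_k+5\theta$ for $k'\ne k$. If $\|\hat{\vec r}^j-\vec u_k\|<s_k$, then $\|\hat{\vec r}^j-\vec u_{k'}\|>s_k+5\theta$. It follows that $j\notin\set{R}_{k'}$ and
\[
\|\hat{\vec r}^j-\vec\xi_k\|<s_k+\tfrac52\theta<\|\hat{\vec r}^j-\vec\xi_{k'}\| ,
\]
so $j\in\set{S}_k$ in both versions of the algorithm. In particular $\set{C}_k\subseteq\set{S}_k$ for every $k$, and $\gamma$ is the identity by the majority rule.

\medskip
We have shown that $i\in\set{E}$ requires $\|\hat{\vec r}^i-\vec u_{\sigma(i)}\|\ge s_{\sigma(i)}$ or $|\set{B}|\ge\alpha n/2$. By \eqref{eq:conc},
\[
\varepsilon_i\le2L\exp\Big(-\frac{\tau(2h_i-1)^2(\rho_*-5\theta)^2}{32}\Big)+2^n\beta^{\alpha n/2}.
\]
Since $\tau\theta^2\to\infty$, the last term is eventually at most $e^{-cn\theta^2\tau}$ for a constant $c>0$. Since $n\theta^2=\sqrt{n^3/T}\to\infty$, it is negligible beside the first term, which has the stated form because $\theta\to0$.
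\end{proof}

\section{Conclusion}

The lower bounds of \cite{aopy} rest on one observation: a good algorithm must follow an item that is moved to another cluster, and doing so is an error for the original model. This event has probability close to one under the perturbed model, so the mean of the log-likelihood ratio suffices to bound the error exponent. The guarantee for K-means reduces to Hoeffding's inequality and a count of outliers. We have not analyzed the adaptive algorithm of \cite{aopy}, for which that paper gives experimental evidence only.

\appendix

\section{Necessity of the conventions}\label{app:examples}

This appendix is not used in the proofs. It shows that three conventions made explicit above cannot be dropped.

Take $K=2$, $L=w=1$ and $\vec p=(3/4,1/4)$, so that the cluster of an item is given by the sign of its mean answer. Put the odd items in cluster~1 and the even items in cluster~2. Let $h_1=h_2=0.51$ and $h_j=1$ for $j\ge3$. The mean answers are $\pm0.01$ for the first two items and $\pm1/2$ for the others. Put
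\[
d=\KL(0.505,0.495)=\KL(0.495,0.505)<3\cdot10^{-4}.
\]
We let $n\to\infty$ with $T=2n^2$.

The first two examples take $n$ even and use a two-phase algorithm. It samples every item $m=\lfloor T/(2n)\rfloor$ times, and uses the averages $x_j$ to flag a set $F$. It then samples each flagged item $\lfloor T/(2|F|)\rfloor\ge m$ more times, and classifies every item by the sign of the average of its last batch. Any remaining budget is spent on uniformly random items and ignored. In any model of $\Omega$, each sign is wrong with probability at most $2e^{-mh_*^2/8}=o(1)$. By Markov's inequality, fewer than half of the signs are wrong with probability $1-o(1)$. The algorithm is therefore uniformly good, whatever the rule for flagging.

\medskip\noindent
{\bf The entries of $\vec y$ must be allowed to exceed $1$.} Flag $j$ if $|x_j|\le1/4$. This algorithm is symmetric. Except with probability $2ne^{-n/128}$, every $x_j$ is within $1/8$ of its mean. Then $F=\{1,2\}$, all other signs are right, and the second phase fails with probability $e^{-\Theta(n^2)}$. Hence $\frac nT\log(1/\varepsilon)\ge1/256-o(1)$. The constraint $\vec y\in[0,1]^n$ would force all entries to equal $1$, and would give $\widetilde{\set{D}}^A_{\set{M}}\le2d+\frac nT\log n$. Since $2d<1/256$, the conclusion of Theorem~\ref{thm:adaptive} would fail.

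\medskip\noindent
{\bf Symmetry is needed.} Flag $j$ unless $(-1)^{j+1}x_j>1/4$. In our model, unflagged items always receive the right sign. For a fixed integer $b$, the probability that $b$ or more items $j\ge3$ are flagged is at most $(ne^{-n/32})^b$. Otherwise $|F|\le b+1$, and the second phase fails with probability at most $e^{-\Theta(n^2)}$. As $b$ is arbitrary, $\frac nT\log(1/\varepsilon)\to\infty$.

On the other hand, for any $\vec y\in\set{Y}(n)$, each cluster contains an item $j$ with $y_{j1}\le2$. Every divergence between two items is at most $\log3$. Thus $\widetilde{\set{D}}^A_{\set{M}}\le4\log3+\frac nT\log n$ stays bounded, and the conclusion of Theorem~\ref{thm:adaptive} fails.

\medskip\noindent
{\bf Goodness must be uniform over the items.} Suppose that $\varepsilon_i=o(1)$ were required only for each fixed index $i$. Sample uniformly and classify by signs, but reverse the labels of the last $(n-1)/2$ items whenever $n$ is odd and $T=2n^2$. In that case all signs are right with probability $1-o(1)$ and the reversed items are a minority, so the weaker requirement holds.

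Now take $n$ odd and change $h_2$ to $1$ in our model. If the signs of all items $j\ge2$ are right, both permutations misclassify exactly $(n-1)/2$ of them, and $\gamma$ is the one that classifies item~1 correctly. So $\varepsilon_1\le ne^{-n/4}$ and $\frac nT\log(1/\varepsilon_1)\ge1/8-o(1)$, while $\set{D}^U_{\set{M}}(1)\le d$. Theorem~\ref{thm:uniform} would be false under this reading.

\end{document}
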